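# Stabilization of CSVIU Systems without the White-Noise Hypothesis: An Uncertainty Threshold up to Logarithmic Factors and a Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** CSVIU (Control and State Variation Increase Uncertainty) models represent the errors of a poorly known plant by multiplicative white noise, although a modeling error is not redrawn at every step. This paper removes whiteness. At each instant the errors in $N$ rank-one channels are bounded, centered and mutually independent, while their dependence over time is arbitrary and unknown.

Stabilizability in probability is then governed by a semidefinite test, made of the weighted Riccati inequality and one adjoint inequality. If the test is feasible, a linear state feedback meets the prescribed decay bound, at any given time, with high probability. If it is infeasible and the errors enter linearly, every deterministic causal policy, even a nonlinear or adaptive one, misses that bound with probability above $1/8$ under some temporal dependence. Both statements allow a relative slack $\eta$ in the decay rate, and their error amplitudes differ by $\eta^{-1/2}$ times logarithmic factors.

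We also determine what the Riccati design with counter-discount $\alpha>1$ certifies by itself. For a fixed failure probability below $1/2$, it tolerates errors of order $\sqrt{\alpha-1}\,N^{-1/4}$ relative to the design noise, where worst-case analysis gives $\sqrt{\alpha-1}\,N^{-1/2}$. This order is sharp, even for constant errors. For constant errors in that range, the Riccati solution also bounds the output power of the true plant, in conditional mean over an event of high probability.

## 1. Introduction

A model serves control design only when it comes with a description of how it may be wrong. Worst-case analysis lets all the errors take their most harmful values together. Stochastic analysis makes them independent of each other and of their own past, and is rewarded with Riccati equations. Independence between the errors of separately identified components is often reasonable. Independence over time seldom is, since a coefficient that is wrong today is likely to be wrong in the same way tomorrow.

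The CSVIU approach is of the stochastic kind. Do Val and Campos [1] propose it as a substitute for worst-case design. From a Riccati equation weighted by a discount or counter-discount $\alpha$, they derive a feedback law with an inaction region. Their stability statements concern the white-noise model, which leaves two questions. How large can errors that are not white become before no controller copes with them? And what does the white-noise design guarantee against them?

To pose these questions, consider the plant

$$
\Theta_s:\quad
\begin{cases}
x_{k+1}=Ax_k+Bu_k+s\displaystyle\sum_{i=1}^N\varepsilon_{k,i}\bigl(a_i+b_i\,\phi_i(z_{k,i})\bigr)+\sigma\omega_k,\\[1mm]
z_k=\Gamma_xx_k+\Gamma_uu_k,\qquad y_k=Cx_k+Du_k .
\end{cases}
\tag{1.1}
$$

Here $x_k,a_i,b_i\in\mathbb R^n$, $u_k\in\mathbb R^m$, $z_k\in\mathbb R^N$ and $N\ge2$. The number $s>0$ is the error amplitude. The *shapes* $\phi_i:\mathbb R\to\mathbb R$ are positively homogeneous and 1-Lipschitz. The noise $\omega_k$ is i.i.d., with zero mean and identity covariance, and is independent of the errors $\varepsilon_k$. The *homogeneous plant* $\Theta_s^0$ is (1.1) with $a_i=0$ and $\sigma=0$.

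The CSVIU equation of [1] is the case $z=(x,u)$, $\phi_i(t)=|t|$ and $s=1$, with $a_i$ and $b_i$ the columns of $[\sigma_x\ \sigma_u]$ and $[\bar\sigma_x\ \bar\sigma_u]$. The choice $\phi_i(t)=t$ describes errors in the coefficients of $A$ and $B$. Under white fair signs the two choices give $\Theta_s^0$ the same transition law, so the white-noise model stands for both.

An error sequence is *admissible* if, for each $k$, the entries of $\varepsilon_k$ are independent, have zero mean and lie in $[-1,1]$. Nothing is required across different times. Constant, drifting and white errors are all included. A *policy* is a sequence of measurable maps $u_k=\pi_k(x_0,\varepsilon_0,\dots,\varepsilon_{k-1})$.

**Definition 1.1.** Let $\beta>0$ and $0<p<1$. The plant is *$(\beta,p)$-stabilizable at amplitude $s$* if, for every choice of shapes, there are a policy and a constant $M$ such that $\Theta_s^0$ satisfies

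$$P\bigl(\|x_\kappa\|^2>M\beta^{-\kappa}\|x_0\|^2\bigr)\le p$$

for all $x_0$, all $\kappa$ and all admissible error sequences. The supremum of such $s$ is the *uncertainty threshold* $s^*(\beta,p)$. Empty suprema are zero.

Exact criteria are known at the two extremes. For white errors, mean-square stabilizability is decided by a Riccati equation; this is the uncertainty threshold principle [3]. Exact input-output conditions are given in [4], where independence over time is essential. For arbitrary time-varying operators of bounded gain, the scaled small-gain condition is exact [14].

For random errors with unknown temporal dependence, the conditions we know of are only sufficient. Probabilistic robust control seeks a quadratic Lyapunov function shared by most plants, by sampling [9] or by convex approximation of chance constraints [7]. These methods do not tell how much is lost through the restriction to quadratic functions and linear controllers. For general switched systems, quadratic functions can misjudge the growth rate by a factor $\sqrt n$ [2].

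Our main result shows that the loss is logarithmic for (1.1), once a slack in the rate is allowed. Section 2 defines a margin $\tau(\alpha)$ through linear matrix inequalities (LMIs) of polynomial size. We prove that, for $p\le1/8$ and $0<\eta\le1/2$,

$$
\frac{\sqrt\eta\;\tau\bigl((1+\eta)\beta\bigr)}{c\sqrt{\log^3N+\log(1/p)}}
\;\le\; s^*(\beta,p)\;\le\;
c\,\log(N/\eta)\;\tau\Bigl(\frac{\beta}{1+\eta}\Bigr),
\tag{1.2}
$$

with $c$ universal. A linear feedback achieves the lower bound.

The principal novelty is the upper bound, which holds against all policies. Its proof turns a certificate of infeasibility into a growth estimate for the Gaussian width of reachable sets, and then packs bad trajectories into a process with the prescribed marginals. Gaussian rounding of a dual solution is an idea we take from the matrix cube theorem [6]. For linear shapes, the lower bound is close to [7] and to the noncommutative Khintchine inequality [12]. The absolute values of the CSVIU model require a different estimate.

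**The Role of the Counter-discount.** Bernstein [8] observed that multiplicative noise combined with exponential weighting yields robustness to constant errors. Gravell, Mohajerin Esfahani and Summers developed this in discrete time. In our normalization, their result [10, thm. 4.1] covers all constant linear errors when $Ns^2<\alpha-1$. They list sharper bounds and nonlinear dependence as extensions to be pursued.

We show that, if a failure probability $p<1/2$ is accepted, the correct replacement for $N$ is

$$
N_p:=\sqrt N+\min\{N,\log(1/p)\},
\tag{1.3}
$$

up to universal constants. Thus the CSVIU design does escape the worst case, by a factor $N^{1/4}$ in amplitude, and in general by no more. For constant errors, the stability guarantee extends to the inaction law of [1]. We borrow from [1] only the Riccati equation and the form of that law, and use no optimality property.

Section 2 introduces the test, quotes the probabilistic tools and states three lemmas. Section 3 proves (1.2). Section 4 treats the Riccati design, and Section 5 concludes.

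## 2. Notation and Preliminary Results

The Euclidean norm is $\|\cdot\|$, and $\|x\|_U^2=x^\top Ux$ for $U\succeq0$. For a matrix $U$, $\operatorname{Diag}(U)$ is its diagonal part and $r_\sigma(U)$ its spectral radius. For vectors, $\operatorname{diag}(v)$ is the diagonal matrix built from $v$, and $v\cdot w$ is the entrywise product. The vector $\xi$ is always uniform on $\{-1,1\}^N$. The letter $c$ denotes positive universal constants that may change from line to line, whereas $c_0$ and $c_1$ are fixed universal constants.

Set $\bar\sigma=[b_1\cdots b_N]$ and $\Gamma=[\Gamma_x\ \Gamma_u]$. For a gain $G$, set $F=A+BG$ and $\Gamma_G=\Gamma_x+\Gamma_uG$. Define

$$
\mathcal Z(U)=\operatorname{Diag}(\bar\sigma^\top U\bar\sigma),\qquad
\mathcal Z^*(S)=\sum_iS_{ii}\,b_ib_i^\top,\qquad
\psi_e(z)=\sum_ie_i\,b_i\,\phi_i(z_i).
$$

**The test.** For $\alpha>0$, we ask for $L\succ0$, $\Xi\succ0$ and $G$ such that

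$$\alpha\bigl(F^\top LF+\Gamma_G^\top\Xi\,\Gamma_G\bigr)\prec L,\tag{2.1a}$$

$$\mathcal Z(L)\prec\Xi,\tag{2.1b}$$

$$\mathcal Z^*(\Xi^{-1})\prec L^{-1}.\tag{2.1c}$$

Conditions (2.1a) and (2.1b) are the strict inequality form of the Riccati equation of [1]. Condition (2.1c) is the adjoint of (2.1b), applied to the inverse matrices. The margin $\tau(\alpha)$ is the supremum of the $\tau>0$ for which (2.1) is solvable with $\tau\bar\sigma$ in place of $\bar\sigma$.

In the variables $X=L^{-1}$, $S=\Xi^{-1}$, $K=GX$ and a diagonal matrix $T$, the test is equivalent to the LMIs

$$
\begin{gathered}
\begin{bmatrix}
X/\alpha&(AX+BK)^\top&(\Gamma_xX+\Gamma_uK)^\top\\
AX+BK&X&0\\
\Gamma_xX+\Gamma_uK&0&S
\end{bmatrix}\succ0,\\[1mm]
T-S\succ0,\qquad X-T_{ii}b_ib_i^\top\succ0\ \ (1\le i\le N),\qquad X-\mathcal Z^*(S)\succ0 .
\end{gathered}
\tag{2.2}
$$

Indeed, the first inequality is (2.1a) by a Schur complement, and the last is (2.1c). The middle ones say that $\mathcal Z(L)\prec T^{-1}\prec\Xi$. Such a diagonal $T$ exists exactly when (2.1b) holds.

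**Probabilistic tools.** We quote the following from [11, thms. 4.4, 4.7, 4.12, §3.3 and ch. 11].

**Proposition 2.1.** *Let $f$ be a seminorm on $\mathbb R^N$ and let $\mathcal T\subset\mathbb R^N$ be bounded.*

*i) If $f(t)\le\|t\|$ for all $t$ and $M$ is a median of $f(\xi)$, then $P(f(\xi)>M+r)\le4e^{-r^2/8}$ for $r>0$.*

*ii) $Ef(g\cdot\xi)^r\le\max_i|g_i|^r\,Ef(\xi)^r$ for $g\in\mathbb R^N$ and $r\ge1$.*

*iii) If the functions $\varphi_i$ are 1-Lipschitz and vanish at $0$, then*

$$E\sup_{t\in\mathcal T}\Bigl(\sum_i\xi_i\varphi_i(t_i)\Bigr)^2\le4\,E\sup_{t\in\mathcal T}\langle\xi,t\rangle^2 .$$

*iv) $E\sup_{t\in\mathcal T}\langle\xi,t\rangle\le c\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,r)}\,dr$, where $\mathcal N$ is the Euclidean covering number.*

*v) Given at most $N$ unit vectors $v_i$ in a Euclidean space, its unit ball has an $r$-net for the seminorm $\max_i|\langle v_i,\cdot\rangle|$ with at most $\exp(cr^{-2}\log N)$ points.*

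Two consequences will be used. First, let $f(t)\le\|t\|$, and let $\varepsilon$ have independent centered entries in $[-1,1]$. Then

$$
E\exp\bigl(f(\varepsilon)^2/32\bigr)\le5\exp\bigl((Ef(\xi))^2/4\bigr).
\tag{2.3}
$$

For $\varepsilon=\xi$, this follows by integrating (i), since $f^2\le2M^2+2(f-M)_+^2$ and $M\le2Ef(\xi)$. In general, one can couple the vectors entry by entry so that $\varepsilon=E[\xi\mid\varepsilon]$, and apply Jensen's inequality.

Second, the Paley–Zygmund inequality and $E\langle\xi,v\rangle^4\le3\|v\|^4$ give

$$
P\bigl(|\langle\xi,v\rangle|\ge\|v\|/3\bigr)\ge\tfrac13\bigl(\tfrac89\bigr)^2>\tfrac14 .
\tag{2.4}
$$

The next lemma replaces independence over time.

**Lemma 2.2.** *Let $\chi\ge0$ and $d>0$ satisfy $E\exp(\chi(\varepsilon_k)/d)\le e^{\Lambda}$ for every $k$. For each $\kappa\ge1$, with probability at least $1-p$,*

$$\prod_{k<\kappa}\bigl(1+s^2\chi(\varepsilon_k)\bigr)\le\bigl(1+ds^2(\Lambda+\log(1/p))\bigr)^\kappa .$$

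*For constant errors, the same event serves for all $\kappa$.*

*Proof.* Let $\bar\chi=\kappa^{-1}\sum_{k<\kappa}\chi(\varepsilon_k)$. The product is at most $(1+s^2\bar\chi)^\kappa$. Convexity gives $Ee^{\bar\chi/d}\le e^\Lambda$, and Markov's inequality bounds $\bar\chi$. ∎

In the following two lemmas, $\varepsilon$ has independent centered entries in $[-1,1]$, and $c_0\ge1$. The proofs are in Appendices A and B.

**Lemma 2.3.** *Let $L,\Xi\succ0$ satisfy (2.1b) and (2.1c), and set $f(e)=\sup_{\|z\|_\Xi\le1}\|\psi_e(z)\|_L$. Then*

$$E\exp\bigl(f(\varepsilon)^2/c_0\bigr)\le\exp(\log^3N).$$

**Lemma 2.4.** *Let $L\succ0$ and $R=\Gamma_G^\top\mathcal Z(L)\Gamma_G$. Then*

$$\|\psi_e(\Gamma_Gx)-\psi_e(\Gamma_Gx')\|_L\le\|e\|\,\|x-x'\|_R .\tag{2.5}$$

*For $U\succ0$ with $\operatorname{tr}(RU)\le4N$, set*

$$f_U(e)=\sup_{x\ne0}\frac{\|\psi_e(\Gamma_Gx)\|_L}{\|x\|_R+N^{1/4}\|x\|_{U^{-1}}}.$$

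*Then $f_U(\varepsilon)^2\le N$ and $E\exp\bigl(f_U(\varepsilon)^2/c_0\bigr)\le e^{\sqrt N}$.*

## 3. The Uncertainty Threshold

The first part of the theorem provides a controller. The second shows that no policy does much better.

**Theorem 3.1.** *There is a universal constant $c$ such that the following hold for $\Theta_s^0$ and every $\alpha>0$.*

**I.** *Suppose that $(L,\Xi,G)$ satisfies (2.1), and let $u_k=Gx_k$. Take any $s>0$, any shapes, any admissible error sequence, $\kappa\ge1$ and $0<p<1$. With probability at least $1-p$,*

$$
\|x_\kappa\|_L^2\le\left(\frac{1+cs^2\bigl(\log^3N+\log(1/p)\bigr)}{\alpha}\right)^{\kappa}\|x_0\|_L^2\qquad\text{for all }x_0 .
$$

*For constant errors, the same event serves for all $\kappa$.*

**II.** *Suppose that (2.1) has no solution. Then there is a unit vector $x_0$ with the following property. Let $\phi_i(t)=t$, $0<\eta\le1/2$ and $s^2\ge c\log(1/\eta)\log(N/\eta)$. For every policy and every $\kappa\ge1$, there is an error sequence, with each $\varepsilon_k$ uniform on $\{-1,1\}^N$, for which*

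$$
\|x_\kappa\|^2\ge\frac1{2n}\bigl((1+\eta)\alpha\bigr)^{-\kappa}
\tag{3.1}
$$

*with probability greater than $1/8$.*

*Proof of part (I).* Let $f$ be as in Lemma 2.3. The Cauchy–Schwarz inequality and (2.1a) give

$$
\|x_{k+1}\|_L^2\le\bigl(\|Fx_k\|_L+sf(\varepsilon_k)\|\Gamma_Gx_k\|_\Xi\bigr)^2\le\frac{1+s^2f(\varepsilon_k)^2}{\alpha}\,\|x_k\|_L^2 .
$$

Apply Lemma 2.2 with $\chi=f^2$. ∎

*Proof of part (II).* Write $\mathcal A(\delta)=[A\ B]+\bar\sigma\operatorname{diag}(\delta)\Gamma$, so that $x_{k+1}=\mathcal A(s\varepsilon_k)(x_k,u_k)$. There are five steps.

*Step 1: a Gaussian certificate.* The left sides of (2.2) depend linearly on $(X,S,K,T)$ and are never all positive definite. By separation, there are positive semidefinite multipliers, not all zero, whose total pairing with these left sides vanishes identically.

Write the first multiplier as the covariance of a centered Gaussian vector $(-\theta,\gamma_*,\zeta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^N$. Call the others $Q$, $Y_1,\dots,Y_N$ and $Y_0$, in the order of (2.2). Set

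$$
\mu=(\mu_x,\mu_u)=[A\ B]^\top\gamma_*+\Gamma^\top\zeta,\qquad Y=\operatorname{Cov}(\gamma_*)+\sum_{j=0}^NY_j .
$$

Equating to zero the coefficients of $K$, $T$, $S$ and $X$ gives

$$
\begin{gathered}
E[\mu_u\theta^\top]=0,\qquad Q_{ii}=b_i^\top Y_ib_i,\qquad\operatorname{Cov}(\zeta)=\mathcal Z(Y_0)+Q,\\
Y=E\bigl[\mu_x\theta^\top+\theta\mu_x^\top-\theta\theta^\top/\alpha\bigr].
\end{gathered}
\tag{3.2}
$$

Let $\nu=E[\mu_x\mid\theta]$. Joint Gaussianity and completion of the square yield

$$
E[\mu\mid\theta]=(\nu,0),\qquad Y\preceq\alpha\operatorname{Cov}(\nu).
\tag{3.3}
$$

If $Y=0$, then $\gamma_*$ and all the $Y_j$ vanish. By (3.2), so do $Q$, $\zeta$, $\mu$ and $\theta$, in turn, which is excluded. We may therefore scale the multipliers so that the largest eigenvalue of $Y$ is $1$. Let $x_0$ be a corresponding unit eigenvector.

*Step 2: an error vector that realizes the certificate.* Enlarge the probability space so that $\zeta=\zeta'+\zeta''$, with independent centered Gaussian terms of covariances $\mathcal Z(Y_0)$ and $Q$. By (3.2), the standard deviations of $\zeta_i'$ and $\zeta_i''$ are

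$$d_i'=\|b_i\|_{Y_0},\qquad d_i''=\|b_i\|_{Y_i}.$$

Let $\mathcal H$ be the $\sigma$-algebra generated by $(\theta,\gamma_*,\zeta',\zeta'')$. Take centered Gaussian vectors $\gamma_0,\dots,\gamma_N$ with covariances $Y_0,\dots,Y_N$, independent of each other and of $\mathcal H$. Then $\gamma=\gamma_*+\sum_j\gamma_j$ is Gaussian with covariance $Y$. With the convention $0/0=0$, define

$$
\delta_i=\sqrt{\frac\pi2}\left(\frac{\zeta_i'}{d_i'}\operatorname{sign}(b_i^\top\gamma_0)+\frac{\zeta_i''}{d_i''}\operatorname{sign}(b_i^\top\gamma_i)\right).
\tag{3.4}
$$

We have $E|b_i^\top\gamma_0|=\sqrt{2/\pi}\,d_i'$ and $E|b_i^\top\gamma_i|=\sqrt{2/\pi}\,d_i''$. The cross terms in $\delta_i\,b_i^\top\gamma$ have zero conditional mean given $\mathcal H$, so $E[\delta_i\,b_i^\top\gamma\mid\mathcal H]=\zeta_i$. Hence $E[\mathcal A(\delta)^\top\gamma\mid\mathcal H]=\mu$, and by (3.3),

$$
E\bigl[\mathcal A(\delta)^\top\gamma\mid\theta\bigr]=(\nu,0).
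\tag{3.5}
$$

Each of the two vectors summed inside (3.4) has the law of $g\cdot\xi$, where $g$ is independent of $\xi$ and each $g_i$ is zero or the modulus of a standard normal variable. For the first vector, the independent signs come from $\zeta'$, whose covariance is diagonal. For the second, they come from $\gamma_1,\dots,\gamma_N$.

*Step 3: large sets of signs.* Call $\mathcal K\subset\{-1,1\}^N$ *large* if $\mathcal K=-\mathcal K$ and $P(\xi\in\mathcal K)\ge3/4$. For such a set, (2.4) gives $\max_{e\in\mathcal K}\langle e,v\rangle\ge\|v\|/3$ for every $v$. Thus the convex hull of $\mathcal K$ is the unit ball of a norm with $\|t\|_{\mathcal K}\le3\|t\|$.

Every median of $\|\xi\|_{\mathcal K}$ is at most $1$. Proposition 2.1(i) then gives $(E\|\xi\|_{\mathcal K}^r)^{1/r}\le c\sqrt r$ for $r\ge1$. Also, $(E\max_ig_i^r)^{1/r}\le c\sqrt{r+\log N}$, whatever the dependence among the $g_i$. Applying Proposition 2.1(ii) conditionally on $g$, we obtain

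$$
\bigl(E\|\delta\|_{\mathcal K}^r\bigr)^{1/r}\le c_1\sqrt{r(r+\log N)},\qquad r\ge1,
\tag{3.6}
$$

for every large $\mathcal K$.

*Step 4: growth of the reachable sets.* Fix a policy and large sets $\mathcal K_0,\dots,\mathcal K_{\kappa-1}$. Let $\mathcal R_k$ be the finite set of pairs $(x_k,u_k)$ reached from $x_0$ with errors in $\mathcal K_0\times\dots\times\mathcal K_{k-1}$. Define the seminorms

$$
\bar h_k(w)=\max_{(x,u)\in\mathcal R_k}|\langle w,(x,u)\rangle|,\qquad h_k(v)=\bar h_k(v,0).
$$

For $e\in\mathcal K_k$, the dynamics give $\bar h_k(\mathcal A(se)^\top v)\le h_{k+1}(v)$. By convexity, the same holds whenever $\|e\|_{\mathcal K_k}\le1$. Put $\rho=\max\{1,\|\delta\|_{\mathcal K_k}/s\}$. Since

$$\mathcal A(\delta)=\tfrac{1+\rho}2\,\mathcal A(\delta/\rho)+\tfrac{1-\rho}2\,\mathcal A(-\delta/\rho),$$

it follows that

$$
\bar h_k\bigl(\mathcal A(\delta)^\top\gamma\bigr)\le\rho\,h_{k+1}(\gamma).
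\tag{3.7}
$$

Consider the Gaussian widths $w_k=Eh_k(\gamma)$. By (3.3), $\nu$ has the law of $\alpha^{-1/2}\gamma$ plus an independent centered vector. Jensen's inequality, (3.5) and (3.7) therefore give

$$
\alpha^{-1/2}w_k\le Eh_k(\nu)\le E\,\bar h_k\bigl(\mathcal A(\delta)^\top\gamma\bigr)\le E[\rho\,h_{k+1}(\gamma)].
\tag{3.8}
$$

The zero component in (3.5) is what makes this estimate independent of the policy.

By the Gaussian Poincaré inequality, the variance of $h_{k+1}(\gamma)$ is at most $\max_{\mathcal R_{k+1}}\|x\|_Y^2$, which is at most $\frac\pi2w_{k+1}^2$. Hence $Eh_{k+1}(\gamma)^2\le4w_{k+1}^2$.

Set $q=\log_2(1/\eta)\ge1$. If the constant in the theorem is large enough, then $s\ge16c_1\sqrt{2q(2q+\log N)}$. Using $\rho\le1+(\|\delta\|_{\mathcal K_k}/s)^q$, the Cauchy–Schwarz inequality and (3.6) with $r=2q$, we find

$$
E[\rho\,h_{k+1}(\gamma)]\le(1+2\cdot16^{-q})\,w_{k+1}\le(1+\eta/4)\,w_{k+1}\le\sqrt{1+\eta}\;w_{k+1}.
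$$

With (3.8), this gives $w_\kappa^2\ge((1+\eta)\alpha)^{-\kappa}w_0^2$. Now $w_0^2=2/\pi$, and $w_\kappa^2\le n\max_{\mathcal R_\kappa}\|x\|^2$ because $\operatorname{tr}Y\le n$. So *every product of $\kappa$ large sets contains a word $(e_0,\dots,e_{\kappa-1})$ whose trajectory satisfies (3.1).*

*Step 5: restoring the marginals.* Call a word *bad* if its trajectory satisfies (3.1). Choose a maximal family of bad words, any two of which differ at every position, and let $J$ be its size.

Suppose that $J\le2^N/8$. Let $\mathcal K_k$ consist of the vectors $e$ such that neither $e$ nor $-e$ occurs at position $k$ in the family. These sets are large. Step 4 then provides another bad word that can be added to the family, a contradiction. Thus $J>2^N/8$.

Assign the unused vectors at each position arbitrarily, so as to complete the family to $2^N$ words, any two of which differ at every position. Draw one word uniformly, and repeat its last vector for $k\ge\kappa$. Each $\varepsilon_k$ is uniform on $\{-1,1\}^N$, and (3.1) holds with probability at least $J/2^N>1/8$. ∎

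**Corollary 3.2.** *The bounds (1.2) hold for all $\beta>0$, $0<p\le1/8$ and $0<\eta\le1/2$.*

*Proof.* The plant $\Theta_s^0$ is unchanged when $(\bar\sigma,s)$ is replaced by $(\tau\bar\sigma,s/\tau)$. For the lower bound, apply part (I) with $\alpha=(1+\eta)\beta$ and let $\tau\uparrow\tau(\alpha)$.

For the upper bound, take $\alpha=\beta/(1+\eta)$ and $\tau>\tau(\alpha)$, and apply part (II) with slack $\eta/2$. It applies whenever $s\ge c\tau\log(N/\eta)$. Since $(1+\eta/2)\alpha<\beta$, the right side of (3.1) exceeds $M\beta^{-\kappa}$ for large $\kappa$, whatever $M$ is. ∎

**Remark 3.3.** The threshold can be far above the worst-case margin. Take $n=1$, $A=B=0$, $z_i=x$ and $b_i=1/(2\sqrt N)$. The test holds at $\alpha=2$ with $L=1$ and $\Xi^{-1}=I+2\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the vector of ones. Yet the constant error $\mathbf 1$ destabilizes the plant as soon as $s>2/\sqrt N$.

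Some logarithmic loss is unavoidable. Take $2^N$ decoupled copies of this plant, with constant fair signs. With probability above $1/2$, one copy receives the error $\mathbf 1$. Hence $\log^3N$ in part (I) cannot be replaced by $o(\log N)$.

The factor $\sqrt\eta$ in (1.2) is also needed. For $x_{k+1}=\bigl((1+\eta)^{-1}+s\varepsilon_{k,1}\bigr)x_k$, one has $s^*(1,p)=\eta/(1+\eta)=\sqrt\eta\,\tau(1+\eta)$ whenever $p<1/2$.

Finally, part (II) uses linear shapes and a dependence chosen after the policy and the horizon. It makes no claim about the shape $|t|$ alone, or about constant errors, which an adaptive controller might learn.

## 4. The Counter-discounted Design and the Fourth-Root Law

We now drop (2.1c) and retain only what the white-noise design provides.

**Assumptions 4.1.** The matrices $L\succ0$ and $G$ satisfy $r_\sigma(F)<\alpha^{-1/2}$ and

$$
\alpha\bigl(F^\top LF+R\bigr)+H^\top H\preceq L,\qquad R=\Gamma_G^\top\mathcal Z(L)\Gamma_G,\quad H=C+DG .
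\tag{4.1}
$$

The Riccati solution of [1] and its gain satisfy (4.1) with equality. The other requirements then hold, for instance, if $H^\top H\succ0$. Set $\varpi_a=\sum_i\|a_i\|_L^2$ and, as in [1], $\varpi_1(L)=\operatorname{tr}(L\sigma\sigma^\top)+\varpi_a$. Recall $N_p$ from (1.3).

**Theorem 4.2.** *There is a universal constant $c$ such that the following hold for $\alpha>1$, $0<p<1/2$ and $s>0$.*

**I.** *Under Assumptions 4.1, let $u_k=Gx_k$ in $\Theta_s^0$. There is $V\succ0$, independent of the shapes and the errors, such that for each admissible error sequence and each $\kappa$, with probability at least $1-p$,*

$$
\|x_\kappa\|_V^2\le\Bigl(\frac{1+cs^2N_p}{\alpha}\Bigr)^\kappa\|x_0\|_V^2\qquad\text{for all }x_0 .
$$

*For constant errors, the same event serves for all $\kappa$.*

**II.** *Under Assumptions 4.1, let the errors in $\Theta_s$ be admissible and constant, $\varepsilon_k\equiv\varepsilon$, and let $cs^2N_p\le\alpha-1$. There is an event $\mathcal G$, determined by $\varepsilon$ and of probability at least $1-p$, with two properties. First, $\sup_kE[\|x_k\|^2\mid\mathcal G]<\infty$ whenever $u_k-Gx_k$ is uniformly bounded. Second, if $u_k=Gx_k$ and $x_0=0$, then*

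$$
\frac1\kappa\sum_{k<\kappa}E\bigl[\|y_k\|^2\mid\mathcal G\bigr]\le\alpha\,\varpi_1(L)\qquad\text{for every }\kappa\ge1 .
\tag{4.2}
$$

**III.** *For every $N\ge2$ there is a plant with $z=(x,u)$ that satisfies Assumptions 4.1 and has the following property. Let the errors be constant fair signs, and let the shapes be all $|t|$ or all $t$. If $s^2N_p>270(\alpha-1)$, then with probability greater than $p$, $\Theta_s^0$ has a trajectory that diverges exponentially under every control.*

*Proof of part (I).* Define

$$
W_0=\frac1nL^{-1}+\sum_v\frac{vv^\top}{\|v\|_L^2},\qquad
W=\sum_{t\ge0}\alpha^{t+1}F^tW_0(F^\top)^t,
$$

where $v$ runs over the nonzero members of the list $a_1,\dots,a_N,b_1,\dots,b_N$. Then $W=\alpha(FWF^\top+W_0)\succ0$, and (4.1) gives

$$
\operatorname{tr}(RW)\le\operatorname{tr}\bigl((L/\alpha-F^\top LF)W\bigr)=\operatorname{tr}(LW_0)\le3N .
\tag{4.3}
$$

If $U\succeq\sum_jM_jM_j^\top$ and $U\succ0$, the Cauchy–Schwarz inequality gives $\|\sum_jM_jv_j\|_{U^{-1}}^2\le\sum_j\|v_j\|^2$. Applied to $W/\alpha$ and to $W_0$, this yields, for $e\in[-1,1]^N$,

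$$
\begin{aligned}
\alpha\|Fx+v\|_{W^{-1}}^2&\le\|x\|_{W^{-1}}^2+\|v\|_{W_0^{-1}}^2,\\
\Bigl\|\psi_e(\Gamma_Gx)+\sum_ie_ia_i\Bigr\|_{W_0^{-1}}^2&\le\|x\|_R^2+\varpi_a .
\end{aligned}
\tag{4.4}
$$

The second bound also holds with the terms $e_ia_i$ and $\varpi_a$ both omitted.

Put $\vartheta=s^2\sqrt N$, $\lambda=\sqrt N+1/(2s^2)$ and $V=L+\alpha\lambda W^{-1}$. For given $x$ and $e$, write

$$
t_1=\|Fx\|_L,\quad t_2=\|x\|_R,\quad t_3=\sqrt\lambda\,\|x\|_{W^{-1}},\quad
r_1=sf_W(e),\quad r_2=r_1N^{1/4}/\sqrt\lambda .
$$

By (4.1), $\alpha(t_1^2+t_2^2+t_3^2)\le\|x\|_V^2$. The choice of $\lambda$ gives $r_2\le r_1$ and $r_2\le\sqrt{2\vartheta}\,r_1\le\vartheta+r_1^2/2$.

Let $x^+=Fx+s\psi_e(\Gamma_Gx)$. The definition of $f_W$ and (4.4) give

$$
\|x^+\|_V^2\le(t_1+r_1t_2+r_2t_3)^2+t_3^2+(\tfrac12+\vartheta)\,t_2^2 .
$$

Expand the square and use

$$
2r_1t_1t_2\le2r_1^2t_1^2+\tfrac12t_2^2,\qquad
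2r_2t_1t_3\le r_2(t_1^2+t_3^2),\qquad
(r_1t_2+r_2t_3)^2\le2r_1^2(t_2^2+t_3^2).
$$

Each $t_j^2$ then has coefficient at most $1+\vartheta+3r_1^2$. Therefore

$$
\|x^+\|_V^2\le\frac{1+s^2\chi(e)}{\alpha}\,\|x\|_V^2,\qquad\chi=\sqrt N+3f_W^2 .
\tag{4.5}
$$

By (4.3) and Lemma 2.4, $E\exp(\chi(\varepsilon_k)/(3c_0))\le e^{2\sqrt N}$ and $\chi\le4N$. If $\log(1/p)\le N$, the claim follows from Lemma 2.2. Otherwise it follows from the deterministic bound on $\chi$. ∎

*Proof of part (II).* Let $\bar f=\sqrt{2c_0N_p}$. For every $U$ as in Lemma 2.4,

$$
P\bigl(f_U(\varepsilon)>\bar f\bigr)\le pe^{-\sqrt N}\le p/N .
\tag{4.6}
$$

This is Markov's inequality when $\log(1/p)\le N$, and the probability is zero otherwise. Set $\mathcal G=\{f_W(\varepsilon)\le\bar f\}$, so that $P(\mathcal G)\ge1-p\ge1/2$. Take $c\ge162c_0$, which ensures that

$$\varrho:=s\bar f/\sqrt{\alpha-1}\le1/9 .$$

On $\mathcal G$ we have $s^2\chi\le4s^2\bar f^2\le\frac4{81}(\alpha-1)$, so the factor in (4.5) is uniformly less than one. If $u_k-Gx_k$ is bounded, the Lipschitz property of the shapes gives

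$$\|x_{k+1}\|_V\le r\|x_k\|_V+M(1+\|\omega_k\|)$$

for some constants $r<1$ and $M$. Minkowski's inequality proves the first property.

For the second, let $v_k=s\psi_\varepsilon(\Gamma_Gx_k)+s\sum_i\varepsilon_ia_i$. Split $x=\bar x+\tilde x$, where

$$\bar x_{k+1}=F\bar x_k+\sigma\omega_k,\qquad\tilde x_{k+1}=F\tilde x_k+v_k,\qquad\bar x_0=\tilde x_0=0 .$$

The process $\bar x$ is independent of $\varepsilon$. Write $[x]_U^2=\kappa^{-1}\sum_{k<\kappa}E[\|x_k\|_U^2\mid\mathcal G]$, and set

$$m_1^2=[x]_R^2+\varpi_a,\qquad m_2^2=[v]_L^2/(\alpha-1).$$

By Young's inequality and (4.1),

$$\|Fx+v\|_L^2\le\|x\|_L^2-\alpha\|x\|_R^2-\|Hx\|^2+\tfrac{\alpha}{\alpha-1}\|v\|_L^2 .$$

Sum this inequality along $x$ and along $\tilde x$, and sum (4.4) along $\tilde x$. The results are

$$
[y]_I^2+\alpha[x]_R^2\le\operatorname{tr}(L\sigma\sigma^\top)+\alpha m_2^2,\qquad
[\tilde x]_R\le m_2,\qquad
(\alpha-1)[\tilde x]_{W^{-1}}^2\le s^2m_1^2 .
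\tag{4.7}
$$

By the first of these, (4.2) follows once we show that $m_2\le m_1$.

Let $U_k=W+N\bar x_k\bar x_k^\top/\|\bar x_k\|_R^2$, with $U_k=W$ when $\|\bar x_k\|_R=0$. Then $\operatorname{tr}(RU_k)\le4N$. By (4.6), the event $\mathcal B_k=\{f_{U_k}(\varepsilon)>\bar f\}$ has probability at most $1/N$ given $\bar x_k$. We claim that, on $\mathcal G$,

$$
\|\psi_\varepsilon(\Gamma_Gx_k)\|_L\le\bar f\Bigl(2\|\bar x_k\|_R+\|\tilde x_k\|_R+N^{1/4}\|\tilde x_k\|_{W^{-1}}\Bigr)+\sqrt N\,\|\bar x_k\|_R\,1_{\mathcal B_k}.
\tag{4.8}
$$

If $\mathcal B_k$ occurs or $\|\bar x_k\|_R=0$, apply the definition of $f_W$ to $\tilde x_k$ and then use (2.5). Otherwise, apply the definition of $f_{U_k}$ to $x_k$, noting that

$$\|x_k\|_{U_k^{-1}}\le\|\tilde x_k\|_{W^{-1}}+N^{-1/2}\|\bar x_k\|_R .$$

We now take averaged $L^2$ norms in (4.8). Since $P(\mathcal G)\ge1/2$ and $\bar f^2\ge2$, the last term contributes at most $\bar f[\bar x]_R$. For the same reasons,

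$$E\Bigl[\bigl\|\textstyle\sum_i\varepsilon_ia_i\bigr\|_L^2\Bigm|\mathcal G\Bigr]\le2\varpi_a\le\bar f^2m_1^2 .$$

From (4.7), $[\bar x]_R\le m_1+m_2$ and $N^{1/4}[\tilde x]_{W^{-1}}\le\varrho m_1\le m_1$. Collecting terms,

$$m_2\le\varrho\bigl(3(m_1+m_2)+m_2+2m_1\bigr)\le\tfrac19(5m_1+4m_2).$$

Thus $m_2\le m_1$. ∎

*Proof of part (III).* Take $n=N-1$, $m=1$, $B=0$, $b_N=0$ and

$$
A=\alpha^{-1}I,\qquad[b_1\cdots b_n]=d\bigl(I+n^{-1/2}\mathbf 1\mathbf 1^\top\bigr),\qquad d^2=\frac{\alpha-1}{5\alpha^2}.
$$

Each of these columns has squared norm $d^2(2+2n^{-1/2})\le4d^2$. With $L=I$ and $G=0$, we get $\alpha(F^\top F+R)=\varsigma I$, where $\varsigma\le\alpha^{-1}+\frac45(1-\alpha^{-1})<1$. So Assumptions 4.1 hold, with equality in (4.1), for the output $\|y\|^2=(1-\varsigma)\|x\|^2+u^2$.

Let $\varepsilon$ now denote the first $n$ signs, and put $g=n^{-1/2}\sum_i\varepsilon_i$. Suppose that $g\ge0$, and let $\lambda$ be the positive root of

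$$\lambda^2=g\lambda+1+\sqrt n .$$

Then $\lambda^2\ge g^2+1+\sqrt n$, so $x=\lambda\mathbf 1+\varepsilon$ has positive entries. Both choices of shape agree at $x$, and

$$
\bigl(I+n^{-1/2}\mathbf 1\mathbf 1^\top\bigr)(\varepsilon\cdot x)=\lambda\varepsilon+(1+g\lambda+\sqrt n)\mathbf 1=\lambda x .
$$

The trajectory from $x$ is therefore $(\alpha^{-1}+sd\lambda)^kx$ under every control. It diverges if $s^2\lambda^2>5(\alpha-1)$.

Let $\ell=\min\{N,\log(1/p)\}$ and $j=\lfloor\ell/3\rfloor\le n$. We claim that $P(g\ge\sqrt{j/18})>p$. For $j=0$ this holds by symmetry. For $j\ge1$, partition the signs into $j$ blocks, each of size at least $n/(2j)$. By (2.4), each block sum is at least $\frac13\sqrt{n/(2j)}$ with probability above $1/8$. All the blocks do so with probability above $8^{-j}\ge e^{-\ell}\ge p$, which proves the claim.

On this event, $\lambda^2\ge j/18+1+\sqrt n\ge N_p/54$. Hence $s^2N_p>270(\alpha-1)$ implies divergence. ∎

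**Remark 4.3.** Under the hypotheses of [1], the inaction law given there is the Riccati feedback plus a bounded term. The first property in part (II) therefore applies to it. The power bound (4.2) is claimed only for the linear law.

The counter-discount is indispensable. The plant in part (III) also satisfies Assumptions 4.1 with any weight not exceeding $1$, and its destabilizing amplitude tends to zero as $\alpha\downarrow1$. So the discounted and long-run Riccati inequalities certify no positive amplitude uniformly over plants, even for fixed $N$.

The example also shows what white noise overlooks. One step writes the error pattern $\varepsilon$ into the state. The next step multiplies that pattern by the same $\varepsilon$, and the channels add coherently. This produces a gain of order $\sqrt N$ every two steps, whence the fourth root. Condition (2.1c) controls this effect.

## 5. Conclusion

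For bounded, centered errors in rank-one channels, independent across channels but arbitrarily dependent over time, the uncertainty threshold is determined by an LMI test, up to the logarithmic factors and the rate slack in (1.2). The test adds a single adjoint inequality to the Riccati inequality of the white-noise model. Within the same factors, nonlinear and adaptive policies cannot improve on the linear feedback that it produces.

Without the adjoint inequality, the counter-discounted design certifies amplitudes of exact order $\sqrt{(\alpha-1)/N_p}$. For constant errors in that range, its Riccati solution also bounds the conditional mean output power under the linear law. The best power of $\log N$ in (1.2) remains open, as does the threshold when the errors are known to be constant.

## Appendix A. Proof of Lemma 2.3

The argument adapts the chaining method of Rudelson and Vershynin [13]. Discard the indices with $b_i=0$. Let $\hat b_i$ be the unit vector in the direction of $L^{1/2}b_i$, and $\hat c_i$ the unit vector in the direction of the $i$th column of $\Xi^{-1/2}$. Put $\lambda_i=\|b_i\|_L\sqrt{(\Xi^{-1})_{ii}}$. Conditions (2.1b) and (2.1c) imply

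$$
\sum_i\lambda_i^2\langle\hat c_i,w\rangle^2\le\|w\|^2,\qquad
\sum_i\lambda_i^2\langle\hat b_i,v\rangle^2\le\|v\|^2 .
\tag{A.1}
$$

By positive homogeneity, $f(e)=\sup_{t\in\mathcal T}\langle e,t\rangle$, where $\mathcal T$ consists of the vectors

$$t_i(v,w)=\lambda_i\langle\hat b_i,v\rangle\,\phi_i(\langle\hat c_i,w\rangle),\qquad\|v\|,\|w\|\le1 .$$

By (A.1), $\mathcal T$ lies in the Euclidean unit ball. Hence $f$ is a seminorm with $f(e)\le\|e\|$. Changing first $v$ and then $w$, and using one inequality of (A.1) each time, we get

$$
\|t(v,w)-t(v',w')\|\le\max_i|\langle\hat b_i,v-v'\rangle|+\max_i|\langle\hat c_i,w-w'\rangle| .
$$

Proposition 2.1(v) and the volume bound for subsets of the unit ball now give

$$\log\mathcal N(\mathcal T,r)\le\min\bigl\{cr^{-2}\log N,\;N\log(3/r)\bigr\},\qquad0<r\le1,$$

while $\mathcal N(\mathcal T,r)=1$ for $r>1$. In Proposition 2.1(iv), use the second bound for $r<1/N$ and the first for $r\ge1/N$. This yields $Ef(\xi)\le c\log^{3/2}N$.

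By (2.3), $E\exp(f(\varepsilon)^2/32)\le\exp(c\log^3N)$. Jensen's inequality gives the lemma for every sufficiently large $c_0$. ∎

## Appendix B. Proof of Lemma 2.4

Put $z=\Gamma_G(x-x')$. The left side of (2.5) is at most $\sum_i|e_i|\,\|b_i\|_L|z_i|$. Since $\sum_i\|b_i\|_L^2z_i^2=\|x-x'\|_R^2$, the Cauchy–Schwarz inequality proves (2.5). Taking $x'=0$ shows that the seminorm $f_U$ satisfies $f_U(e)\le\|e\|$. In particular, $f_U(\varepsilon)^2\le N$.

For the expectation, we use the contraction argument familiar from Rademacher complexity bounds [5]. Let $\beta_{ji}$ be the $j$th entry of $L^{1/2}b_i$, and let $g_i$ be the $i$th column of $U^{1/2}\Gamma_G^\top$. Dropping $\|x\|_R$ from the denominator of $f_U$ gives

$$
\sqrt N\,Ef_U(\xi)^2\le\sum_jE\sup_{\|w\|\le1}\Bigl(\sum_i\xi_i\beta_{ji}\,\phi_i(\langle g_i,w\rangle)\Bigr)^2 .
$$

For each $j$, apply Proposition 2.1(iii) with $t_i=\beta_{ji}\langle g_i,w\rangle$ and $\varphi_i(t)=\beta_{ji}\phi_i(t/\beta_{ji})$, taking $\varphi_i=0$ when $\beta_{ji}=0$. The right side is then at most

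$$
4\sum_jE\Bigl\|\sum_i\xi_i\beta_{ji}g_i\Bigr\|^2=4\sum_i\|b_i\|_L^2\|g_i\|^2=4\operatorname{tr}(RU)\le16N .
$$

Thus $(Ef_U(\xi))^2\le16\sqrt N$, and (2.3) gives $E\exp(f_U(\varepsilon)^2/32)\le5e^{4\sqrt N}$. Jensen's inequality again completes the proof for every sufficiently large $c_0$. ∎
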